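\documentclass[leqno,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

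\title{Worst-case optimality of Bregman projection methods\\ in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $R$ bound the Bregman distance from a solution to the starting point. After $N$ oracle calls, the shrinking projection method for a quasi Bregman nonexpansive mapping yields a residual of at most $R/(N+1)$, and alternating Bregman projections yield at most $R/N$. We compare these guarantees, which hold for every Legendre function and every $R$, with those of all other methods, randomized ones included. The first is exactly optimal in every dimension $d\geq2$. The second is optimal up to one projection in every dimension $d\geq3$. We also bound the number of calls by the logarithm of a Bregman covering number. For separable Legendre functions this gives residual $\ve$ after $O(d^4\ln(2dR/\ve))$ calls, with an absolute constant. Throughout, the conjugate function is assumed to have an open domain.
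\end{abstract}

\section{Introduction}

The analysis of Bregman projection methods rests on a Pythagorean inequality that involves neither the dimension nor any constant attached to the Legendre function $f$. Bauschke, Chen and Wang \cite{BCW} applied it to a method for quasi Bregman nonexpansive (QBNE) mappings, of the shrinking projection type introduced in \cite{TTK}. They showed that the Bregman lengths of the steps add up to at most $R$, where $R$ bounds the Bregman distance from a fixed point to the starting point. The same holds for Bregman's alternating projections \cite{B67}. Both methods therefore reach a residual of order $R/N$ in $N$ steps.

When $f=\frac12\|\cdot\|^2$, this is far from best possible. Acceleration gives $O(R/N^2)$ for two sets \cite{BT}, and cutting planes converge linearly in fixed dimension \cite{HKS,NY}. We ask whether such improvements survive the passage to general Bregman distances, and we show that they do not. Call $f$ a \emph{kernel} if it is Legendre and $\dom f^*$ is open. The methods we allow know $f$, may be randomized, and have unlimited memory and computing power.

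\begin{itemize}
\item For QBNE mappings, the guarantee $R/(N+1)$ of the method in \cite{BCW} is exactly optimal in every dimension $d\geq2$. This is so for the single kernel $-\ln\det$ on $2\times2$ matrices, and also in the worst case over the real-valued kernels used in \cite{BCW} (Theorem~\ref{t:Q}).
\item In every dimension $d\geq3$ there is a kernel for which no method that uses $N$ projections onto two convex sets has a guarantee below $R/(N+1)$. Alternating projections attain this value with $N+1$ projections. For $-\ln\det$ on $4\times4$ matrices we obtain the lower bound $R/(2N+2)$ (Theorem~\ref{t:P}).
\item For every kernel, $O(d^3\ln(2\cN dR/\ve))$ calls suffice for residual $\ve\leq R$, where $\cN$ is a Bregman covering number (Theorem~\ref{t:cover}). Hence linear convergence is possible for all separable kernels, at a rate that depends only on $d$ (Corollary~\ref{c:sep}). For self-concordant kernels, deterministic methods and small $\ve$, the logarithm of a covering number is also necessary (Proposition~\ref{p:sc}).
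\end{itemize}

The first two results concern guarantees that are proportional to $R$, and their hard instances have $R$ growing with $N$. Example~\ref{ex:fixed} shows that deterministic methods for QBNE mappings cannot beat the order $1/(N\ln^2N)$ for one planar kernel with $R$ fixed. The third result counts oracle calls only.

The closest lower bounds known to us concern relatively smooth minimization. They are due to Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} and, for the entropy, to Aguirre and Ostrovskii \cite{AO}. In both, the dimension grows with the number of steps. Our constructions hide the solution digit by digit, as in \cite{NY}. The room to do so in fixed dimension comes from exponential growth of balls. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB} used such growth to obstruct acceleration under negative curvature. Our upper bound queries centerpoints, as the methods of \cite{CLY,HLSW} do for $\ell_p$ contractions. The additional step is a rounding of the cuts that needs no smoothness or convexity constant of $f$.

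Section~\ref{s:facts} collects notation and auxiliary results. Section~\ref{s:model} describes the model and the two projection methods. The lower bounds are proved in Sections~\ref{s:Q} and~\ref{s:P}, and Section~\ref{s:cover} treats covering numbers.

\section{Assumptions, notions and facts}\label{s:facts}

\subsection{Standing assumptions}

Throughout, $X$ is a Euclidean space of dimension $d\geq1$, and
\[
\boxed{\text{$f\colon X\to\left]-\infty,+\infty\right]$ is Legendre, $\dom f^*$ is open, and $U:=\operatorname{int}\dom f$.}}
\]
The real-valued kernels are the functions considered in \cite{BCW}. We use \cite{R70} for convex analysis.

\subsection{Bregman distance and projection}

For $x,y\in U$ and $z\in X$, set
\[
\ell_x(z):=f(x)+\scal{\nabla f(x)}{z-x},\qquad D(z,x):=f(z)-\ell_x(z),
\]
and $H(x,y):=\menge{z\in X}{\ell_y(z)\geq\ell_x(z)}$. Thus a point $z\in U$ lies in $H(x,y)$ if and only if $D(z,y)\leq D(z,x)$.

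\begin{fact}\label{f:proj}
(See \cite[Section~3]{BB97}.) Let $x\in U$, and let $C$ be closed and convex with $C\cap U\neq\varnothing$. Then $D(\cdot,x)$ has compact sublevel sets and a unique minimizer $P_Cx$ over $C$. This minimizer is the only $y\in C\cap U$ such that $\scal{\nabla f(x)-\nabla f(y)}{c-y}\leq0$ for all $c\in C$. Moreover,
\begin{equation}\label{e:pyth}
(\forall c\in C)\quad D(c,x)\geq D(c,P_Cx)+D(P_Cx,x),
\end{equation}
with equality when $C$ is affine.
\end{fact}

We write $D_C(x):=D(P_Cx,x)$. If $x\notin C$, the \emph{supporting halfspace}
\[
S_C(x):=\menge{z\in X}{\scal{\nabla f(x)-\nabla f(P_Cx)}{z-P_Cx}\leq0}
\]
contains $C$, and Fact~\ref{f:proj} gives $D_{S_C(x)}(x)=D_C(x)$.

\begin{definition}
A mapping $T\colon U\to U$ is \emph{QBNE} if $D(p,Tx)\leq D(p,x)$ for all $p\in\Fix T$ and $x\in U$. It is \emph{fixed-point closed} if $x_j\to\bar x\in U$ and $x_j-Tx_j\to0$ imply $\bar x\in\Fix T$.
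\end{definition}

\begin{definition}[residuals]
For $T\colon U\to U$, and for closed convex sets $A$ and $B$ that meet $U$, set
\[
r_T(x):=D_{H(x,Tx)}(x),\qquad r_{A,B}(x):=D_A(x)+D_B(x).
\]
\end{definition}

These functions vanish exactly on $\Fix T$ and on $A\cap B\cap U$, respectively. If $f=\frac12\|\cdot\|^2$, then $r_T(x)=\frac18\|x-Tx\|^2$. Since $Tx\in H(x,Tx)$, we always have $r_T(x)\leq D(Tx,x)$. Lower bounds for $r_T$ therefore also apply to $D(Tx,x)$.

\subsection{Useful facts}

\begin{fact}[centerpoints]\label{f:center}
(See \cite[Section~1.4]{Mat}.) For every nonempty finite $F\subseteq X$ there is $z\in X$ such that each closed halfspace containing $z$ contains at least $|F|/(d+1)$ points of $F$.
\end{fact}

\begin{fact}\label{f:sc}
(See \cite[Section~4.1]{Nes}.) Let $f$ be standard self-concordant, let $x\in U$ and $z\in X$, and set $t:=\scal{\nabla^2f(x)(z-x)}{z-x}^{1/2}$. Then $\dom f=U$ and $D(z,x)\geq t-\ln(1+t)$. If $t<1$, then $z\in U$ and $D(z,x)\leq-t-\ln(1-t)$.
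\end{fact}

The next two lemmas turn halfspaces into QBNE mappings.

\begin{lemma}[reflection]\label{l:refl}
Let $H$ be a closed halfspace that meets $U$, and let $x\in U\smallsetminus H$. Then $H=H(x,y)$ for some $y\in U$.
\end{lemma}

\begin{proof}
Write $H=\{h\geq0\}$ with $h$ affine, and set $\varphi(\mu):=\inf(f-\ell_x-\mu h)$. Up to an affine function of $\mu$, this equals $-f^*(\nabla f(x)+\mu\nabla h)$. Hence $\varphi$ is concave, upper semicontinuous, and finite exactly on an open interval $J\ni0$. Also, $\varphi(0)=0$ and $\varphi'(0)=-h(x)>0$.

We have $\varphi(\mu)\to-\infty$ as $\mu\uparrow\sup J$. If $\sup J$ is finite, this follows from upper semicontinuity. Otherwise it holds because $h>0$ at some point of $U$. Thus $\varphi$ has a unique zero $\mu>0$. The point $y:=\nabla f^*(\nabla f(x)+\mu\nabla h)$ satisfies $\ell_y=\ell_x+\mu h$.
\end{proof}

We call the point constructed in this proof the \emph{reflection} of $x$ in $H$.

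\begin{lemma}\label{l:map}
Let $p\in U$, $\ve>0$ and $Y\subseteq U$. For each $x\in Y$, let $H_x$ be a closed halfspace with $p\in H_x$ and $D_{H_x}(x)\geq\ve$. Let $Tx$ be the reflection of $x$ in $H_x$ if $x\in Y$, and let $Tx:=p$ otherwise. Then $T$ is QBNE and fixed-point closed, $\Fix T=\{p\}$, and $r_T(x)=D_{H_x}(x)$ on $Y$.
\end{lemma}

\begin{proof}
Clearly $p\notin Y$, $\Fix T=\{p\}$, and $p\in H(x,Tx)$ for all $x\in U$. Suppose that $x_j\to\bar x\in U$ and $x_j-Tx_j\to0$. Then $D(Tx_j,x_j)\to0$, whereas $D(Tx,x)\geq r_T(x)=D_{H_x}(x)\geq\ve$ on $Y$. Hence $Tx_j=p$ eventually, and $\bar x=p$.
\end{proof}

\section{Residual guarantees for iterative methods}\label{s:model}

Given $x_0\in U$ and $R>0$, we consider two problems.
\begin{itemize}
\item[\textbf{(Q)}] An instance is a fixed-point closed QBNE mapping $T$ that has a fixed point $p$ with $D(p,x_0)\leq R$. A call at $x\in U$ returns $Tx$. The residual is $r_T$.
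\item[\textbf{(P)}] An instance is a pair of closed convex sets $A,B$ that have a common point $p\in U$ with $D(p,x_0)\leq R$. A call at $x\in U$ returns $P_Ax$ or $P_Bx$, as the caller chooses. The residual is $r_{A,B}$.
\end{itemize}

Let $N\geq1$. An \emph{$N$-step method} knows $f$, $x_0$ and $R$. It makes $N$ calls, each chosen as an arbitrary function of the earlier answers, and then outputs a point $\hat x\in U$. A randomized method is a random choice of such a method; we assume the measurability needed to take expectations.

\begin{definition}
We denote by $\mathsf q_N(f)$ the infimum of all $c\geq0$ with the following property: for every $x_0\in U$ and $R>0$, some randomized $N$-step method has expected residual at most $cR$ on every instance of (Q). The number $\mathsf p_N(f)$ is defined in the same way for (P).
\end{definition}

\begin{algorithm}[shrinking projections \cite{BCW}]\label{a:shrink}
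Set $C_0:=X$. For $k\geq0$, set $C_{k+1}:=C_k\cap H(x_k,Tx_k)$ and $x_{k+1}:=P_{C_{k+1}}x_0$.
\end{algorithm}

\begin{algorithm}[alternating projections \cite{B67}]\label{a:alt}
Set $x_{k+1}:=P_Ax_k$ for even $k$, and $x_{k+1}:=P_Bx_k$ for odd $k$.
\end{algorithm}

The following consequence of \eqref{e:pyth} is implicit in \cite{BCW} and \cite{B67}.

\begin{proposition}\label{p:upper}
For every kernel, $\mathsf q_N(f)\leq1/(N+1)$ and $\mathsf p_N(f)\leq1/N$. These guarantees are achieved by Algorithms~\ref{a:shrink} and~\ref{a:alt}.
\end{proposition}

\begin{proof}
In Algorithm~\ref{a:shrink}, every $C_k$ contains $p$, so the iterates are well defined. Since $x_{k+1}\in C_k\cap H(x_k,Tx_k)$, \eqref{e:pyth} yields
\[
r_T(x_k)\leq D(x_{k+1},x_k)\leq D(x_{k+1},x_0)-D(x_k,x_0).
\]
Hence $\sum_{k=0}^Nr_T(x_k)\leq D(x_{N+1},x_0)\leq R$. After $N$ calls we know $x_0,\dots,x_N$ and all their residuals but the last. Output some $x_k$ with $k<N$ and $r_T(x_k)\leq R/(N+1)$ if there is one, and output $x_N$ otherwise.

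In Algorithm~\ref{a:alt}, $r_{A,B}(x_k)=D(x_{k+1},x_k)\leq D(p,x_k)-D(p,x_{k+1})$ for $k\geq1$. Hence $\sum_{k=1}^Nr_{A,B}(x_k)\leq R$, and the output is chosen in the same manner.
\end{proof}

Our hard instances are indexed by words $\omega\in\Omega:=\{1,\dots,M\}^n$, where
\[
\boxed{n:=N+1\quad\text{and}\quad M\geq2.}
\]
We write $\omega^k:=(\omega_1,\dots,\omega_k)$ for $1\leq k\leq n$. Two prefixes of equal length are \emph{siblings} if they differ exactly in their last digit.

\begin{lemma}[one digit per call]\label{l:hide}
Suppose that an instance is attached to each $\omega\in\Omega$, and a set $Z(\omega^k)\subseteq U$ to each prefix, such that the following hold:
\begin{enumerate}
\item The sets attached to siblings are disjoint.
\item If $x\notin Z(\omega^k)$, then the answers at $x$ agree for all words that begin with $\omega^k$.
\item The instance $\omega$ has residual at least $\ve$ on $U\smallsetminus Z(\omega)$.
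\end{enumerate}
Then every randomized $N$-step method has, on one of these instances, residual at least $\ve$ with probability at least $(1-1/M)^n$. In particular, every deterministic one has residual at least $\ve$ on some instance.
\end{lemma}

\begin{proof}
Consider a deterministic method. Let $z_1,\dots,z_N$ be the points at which it calls, and set $z_n:=\hat x$. Say that $\omega$ is \emph{$k$-good} if $z_j\notin Z(\omega^j)$ for all $j\leq k$. By (ii) and induction, $\omega^{k-1}$ determines whether $\omega$ is $(k-1)$-good and, if it is, also determines $z_k$. By (i), at least $M-1$ choices of $\omega_k$ then make $\omega$ $k$-good. So the proportion of $n$-good words is at least $(1-1/M)^n$, and (iii) applies to each of them. For a randomized method, average this estimate over its random choice.
\end{proof}

Given $\delta\in\left]0,1/2\right]$, we encode the digits by
\[
\rho_k:=\delta^{k-1}\quad\text{and}\quad\zeta_k=\zeta(\omega^k):=2\sum_{j=1}^k\omega_j\rho_j,\qquad\zeta_0:=0.
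\]
Then
\begin{equation}\label{e:tree}
0\leq\zeta_j-\zeta_k\leq4M\rho_{k+1}\quad\text{for } 0\leq k\leq j\leq n,
\end{equation}
and the values of $\zeta$ at siblings of length $k$ differ by at least $2\rho_k$.

\section{Fixed points of quasi Bregman nonexpansive mappings}\label{s:Q}

\subsection{Separated families}

Let $(p_\omega)_{\omega\in\Omega}$ be a family in $U$. Denote by $K(\omega^k)$ the convex hull of the points whose index begins with $\omega^k$. We call the family \emph{$\ve$-separated} if
\[
\tfrac12f(z)+\tfrac12f(z')-f\big(\tfrac12z+\tfrac12z'\big)\geq\ve
\]
whenever $z$ and $z'$ belong to the hulls of two siblings.

\begin{proposition}\label{p:sep}
Let $\ve>0$, and let $(p_\omega)_{\omega\in\Omega}$ be $\ve$-separated with $D(p_\omega,x_0)\leq R$ for all $\omega$. Then the conclusion of Lemma~\ref{l:hide} holds for suitable instances of (Q).
\end{proposition}

\begin{proof}
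Set $Z(\omega^k):=\menge{x\in U}{D_{K(\omega^k)}(x)<\ve}$. If $z$ and $z'$ belong to the hulls of two siblings, then
\[
D(z,x)+D(z',x)=f(z)+f(z')-2\ell_x\big(\tfrac12z+\tfrac12z'\big)\geq2\ve
\]
because $\ell_x\leq f$. This gives condition (i) of Lemma~\ref{l:hide}.

Fix $\omega$, and set $Y:=U\smallsetminus\bigcap_{k=1}^nZ(\omega^k)$. For $x\in Y$, take the least $k$ with $x\notin Z(\omega^k)$, and set $H_x:=S_{K(\omega^k)}(x)$. Lemma~\ref{l:map}, with $p=p_\omega$, provides an instance of (Q). Conditions (ii) and (iii) hold by construction.
\end{proof}

\begin{lemma}\label{l:parab}
Let $X=\RR^2$, and write $s:=v-\xi^2$ for $(\xi,v)\in X$. Suppose that $U=\{s>0\}$ and that $f=\chi(s)$ on $U$, with $\chi$ decreasing. Let $\delta<1/(10M)$. Then the points $p_\omega:=(\zeta_n,\zeta_n^2+\delta^{2n})$ form an $\ve$-separated family, where
\[
\ve:=\min_{1\leq k\leq n}\Big(\chi\big(25M^2\delta^2\rho_k^2\big)-\chi\big(\rho_k^2/4\big)\Big).
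\]
\end{lemma}

\begin{proof}
The function $s+(\xi-\zeta_k)^2=v-2\zeta_k\xi+\zeta_k^2$ is affine. By \eqref{e:tree}, its values on $K(\omega^k)$ are at most $\delta^{2n}+16M^2\rho_{k+1}^2\leq25M^2\delta^2\rho_k^2$. Hence $s\leq25M^2\delta^2\rho_k^2$ and $|\xi-\zeta_k|\leq\rho_k/2$ on this set. Points in the hulls of two siblings of length $k$ therefore satisfy $|\xi-\xi'|\geq\rho_k$. At their midpoint, $s$ takes the value $(s+s')/2+(\xi-\xi')^2/4\geq\rho_k^2/4$.
\end{proof}

\subsection{Optimality of the shrinking projection method}

We regard $-\ln\det$ as a kernel on the symmetric matrices, with the positive definite matrices as its domain.

\begin{theorem}[exact optimality]\label{t:Q}
Let $N\geq1$. Then the following hold:
\begin{enumerate}
\item Suppose that the restriction of $f$ to some affine plane is $-\ln(v-\xi^2)$ in suitable affine coordinates $(\xi,v)$, and that this plane meets $U$. Then
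\[
\mathsf q_N(f)=\frac1{N+1}.
\]
This applies to $-\ln\det$ on matrices of any order $m\geq2$, and to some kernel in every dimension $d\geq2$.
\item If $d\geq2$, then the supremum of $\mathsf q_N(f)$ over all real-valued kernels on $X$ is $1/(N+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:upper}, only lower bounds are needed.

(i): In the given plane, $U$ is the set $\{v>\xi^2\}$. Take $x_0:=(0,1)$ and the family of Lemma~\ref{l:parab}. It is $\ve$-separated with $\ve=2\ln(1/(10M\delta))$, and
\[
D(p_\omega,x_0)=2n\ln(1/\delta)+\zeta_n^2+\delta^{2n}-1\leq R:=2n\ln(1/\delta)+16M^2.
\]
Proposition~\ref{p:sep} gives $\mathsf q_N(f)\geq(1-1/M)^n\ve/R$. Let $\delta\downarrow0$, so that $\ve/R\to1/n$, and then let $M\to\infty$.

For $-\ln\det$, use the block diagonal matrices with blocks $\left(\begin{smallmatrix}1&\xi\\\xi&v\end{smallmatrix}\right)$ and $I_{m-2}$. On $\RR^2\times\RR^{d-2}$, use $-\ln(v-\xi^2)+\frac12\|y\|^2$.

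(ii): Take $f$ on $X$ as in (i), and fix $M$ and $\delta$. For $\lambda>0$, the function
\[
f_\lambda(x):=\min_{z\in X}\Big(f(z)+\tfrac1{2\lambda}\|x-z\|^2\Big)+\lambda\|x\|^2
\]
is real-valued, differentiable and strongly convex, so it is a kernel. As $\lambda\downarrow0$, we have $f_\lambda\to f$ and $\nabla f_\lambda\to\nabla f$ uniformly on compact subsets of $U$; see \cite[Theorems~10.8 and~25.7]{R70}. Proposition~\ref{p:sep} thus applies to $f_\lambda$ and the same family, with constants that tend to $\ve$ and $R$. Now conclude as in (i).
\end{proof}

Slow convergence also occurs when $f$, $x_0$ and $R$ are all fixed.

\begin{example}\label{ex:fixed}
Set $\chi(s):=-\sum_{m\geq1}m^{-2}s^{2^{-m}}$, and let $f(\xi,v):=\chi(v-\xi^2)$ with domain $\{v\geq\xi^2\}$. The function $\chi$ is continuous, strictly convex and decreasing, with $\chi'(0^+)=-\infty$. Hence $f$ is Legendre. Since $\chi(s)\to-\infty$ and $\chi(s)/s\to0$ as $s\to\infty$, we have $\dom f^*=\RR\times\left]-\infty,0\right[$. So $f$ is a kernel.

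Take $M=2$, $\delta=1/40$ and $x_0=(0,1)$. All $p_\omega$ lie in the compact set $\{0\leq\xi\leq8,\ 0\leq s\leq1\}$, so one value of $R$ serves for every $n$. Put $m:=\lceil\log_2n\rceil$ and $a:=2^{-m}\in\left]1/(2n),1/n\right]$. For $\sigma:=\rho_k^2/16\geq40^{-2n}$, we obtain
\[
\chi(\sigma)-\chi(4\sigma)\geq m^{-2}\sigma^a(4^a-1)\geq\frac1{3200\,n\lceil\log_2n\rceil^2}.
\]
By Lemma~\ref{l:parab} and Proposition~\ref{p:sep}, every deterministic $N$-step method leaves at least this residual on some instance of (Q).
\end{example}

\section{Projections onto two convex sets}\label{s:P}

In Section~\ref{s:Q} we were free to prescribe the answers. Now they must be exact projections onto two fixed convex sets. Both sets contain the solution, yet no projection may reveal more than one new digit of it.

\subsection{A family of kernels on $\RR^3$}

Let $g\colon\RR\to\RR$ be differentiable and strictly convex, and set
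\[
\Delta(\zeta,\xi):=g(\zeta)-g(\xi)-g'(\xi)(\zeta-\xi)\geq0.
\]
For $\xi\in\RR$ and $s,t>0$, write
\[
[\xi,s,t]:=\big(g'(\xi),\ \xi g'(\xi)-g(\xi)+s,\ \xi g'(\xi)-g(\xi)+t\big)\in\RR^3.
\]
For $\zeta\in\RR$, define affine functions on $\RR^3$ by $V_\zeta(u,v,w):=v-\zeta u+g(\zeta)$ and $W_\zeta(u,v,w):=w-\zeta u+g(\zeta)$. Then
\begin{equation}\label{e:VW}
V_\zeta[\xi,s,t]=s+\Delta(\zeta,\xi)\quad\text{and}\quad W_\zeta[\xi,s,t]=t+\Delta(\zeta,\xi).
\end{equation}
Finally, set $\phi(\tau):=\tau-1-\ln\tau$ for $\tau>0$.

\begin{lemma}\label{l:fg}
There is a kernel $f_g$ on $\RR^3$ for which $U$ consists of all points $[\xi,s,t]$, and
\begin{gather}
f_g[\xi,s,t]=-\ln s-\ln t,\qquad\nabla f_g[\xi,s,t]=\big(\xi(1/s+1/t),\,-1/s,\,-1/t\big),\label{e:grad}\\
D\big([\xi',s',t'],[\xi,s,t]\big)=\phi(s'/s)+\phi(t'/t)+(1/s+1/t)\,\Delta(\xi,\xi').\label{e:Dg}
\end{gather}
\end{lemma}

\begin{proof}
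For $\sigma\in\RR$ and $\alpha,\alpha'>0$, set
\[
h(\sigma,-\alpha,-\alpha'):=(\alpha+\alpha')\,g\big(\sigma/(\alpha+\alpha')\big)-\ln\alpha-\ln\alpha'-2,
\]
and set $h:=+\infty$ elsewhere. On its open domain, $h$ is differentiable and strictly convex. It tends to $+\infty$ at the boundary because $g$ has an affine minorant. Hence $h$ and $f_g:=h^*$ are Legendre, and their gradients are inverse to each other \cite[Theorem~26.5]{R70}.

Differentiation gives $\nabla h(\sigma,-\alpha,-\alpha')=[\sigma/(\alpha+\alpha'),1/\alpha,1/\alpha']$. Together with the Fenchel--Young equality, this yields \eqref{e:grad}. By \eqref{e:VW} and \eqref{e:grad}, the tangent at $x=[\xi,s,t]$ is $\ell_x=2-\ln(st)-V_\xi/s-W_\xi/t$, and \eqref{e:Dg} follows.
\end{proof}

\subsection{Two polyhedra}

In this subsection $f=f_g$. Fix $\gamma\in\{1,2\}$, $\beta\in\left]0,1\right]$ and $\kappa>0$ with $16^n\kappa<1/8$. Set
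\[
\delta:=\frac{\beta\kappa}{64M},\qquad\kappa_k:=16^k\kappa,\qquad c_k:=\tfrac12\beta(\kappa\rho_k)^\gamma.
\]
We assume that, for all real $\zeta,\zeta',\xi$ and all prefixes $\omega^k$,
\begin{gather}
\Delta(\zeta,\xi)\leq2\Delta(\zeta',\xi)+2|\zeta-\zeta'|^\gamma,\label{e:H1}\\
|\xi-\zeta_k|\geq\kappa\rho_k\quad\Rightarrow\quad\Delta(\zeta_k,\xi)\geq2c_k.\label{e:H2}
\end{gather}

Given $\omega\in\Omega$, abbreviate $V_k:=V_{\zeta_k}$ and $W_k:=W_{\zeta_k}$, and define
\[
A_k:=\bigcap_{j=1}^k\{W_j\leq\kappa_jV_j+c_j\},\qquad B_k:=\bigcap_{j=1}^k\{V_j\leq\kappa_jW_j+c_j\}.
\]
These polyhedra depend only on $\omega^k$. The instance attached to $\omega$ is $(A,B):=(A_n,B_n)$.

Let $1\leq k<j\leq n$. By \eqref{e:tree}, $2|\zeta_j-\zeta_k|^\gamma\leq2(\beta\kappa\rho_k/16)^\gamma\leq c_k/4$. Hence \eqref{e:VW} and \eqref{e:H1} imply that
\begin{equation}\label{e:comp}
W_j\leq2W_k+c_k/4,\qquad W_k\leq2W_j+c_k/4,\qquad V_k\leq2V_j+c_k/4\qquad\text{on }U.
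\end{equation}
Also, $c_j\leq c_k/8$.

\begin{lemma}\label{l:levels}
Let $1\leq k\leq n$ and $z\in U$. Then the following hold:
\begin{enumerate}
\item If $W_k(z)<2c_k$, then $W_j(z)<\kappa_jV_j(z)+c_j$ for all $j<k$.
\item If $z\in A_k$ and $W_k(z)\geq2c_k$, then $W_k(z)\leq2\kappa_kV_k(z)$ and $z\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
All functions are evaluated at $z$.

(i): By \eqref{e:comp}, $W_j\leq2W_k+c_j/4<4c_k+c_j/4<c_j$, while $V_j>0$.

(ii): We have $\kappa_kV_k\geq W_k-c_k\geq W_k/2\geq c_k$. This proves the first claim and shows that $V_k\geq c_k$. Let $j>k$. Then \eqref{e:comp} gives $V_k\leq\frac83V_j$ and $W_j\leq3W_k$. Therefore
\[
W_j\leq6\kappa_kV_k\leq16\kappa_kV_j\leq\kappa_jV_j.\qedhere
\]
\end{proof}

The next lemma is the key step. If a point has a wrong $k$th digit, then its projection does not depend on the later constraints.

\begin{lemma}\label{l:key}
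Let $x=[\xi,s,t]$ satisfy $|\xi-\zeta_k|\geq\rho_k$, and write $P_{A_k}x=[\xi_a,s_a,t_a]$ and $P_{B_k}x=[\xi_b,s_b,t_b]$. Then
\[
P_Ax=P_{A_k}x,\qquad P_Bx=P_{B_k}x,\qquad t_a\leq2\kappa_ks_a,\qquad s_b\leq2\kappa_kt_b.
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $A$. Lemma~\ref{l:levels}(i) shows that $[\zeta_n,c_n,c_n]\in A$, so the projections exist. Set $a:=P_{A_k}x$. We claim that $W_k(a)\geq2c_k$.

Suppose not. By Lemma~\ref{l:levels}(i), only the $k$th constraint of $A_k$ can be active at $a$. Hence
\[
\nabla f(a)=\nabla f(x)-\mu\nabla(W_k-\kappa_kV_k)\quad\text{for some }\mu\geq0.
\]
Put $m:=1/s+1/t$ and $m_a:=1/s_a+1/t_a$. By \eqref{e:grad}, the three components of this equation read
\[
\xi_am_a=\xi m+\mu(1-\kappa_k)\zeta_k,\qquad1/s_a=1/s-\mu\kappa_k,\qquad1/t_a=1/t+\mu.
\]
Thus $m_a=m+\mu(1-\kappa_k)$ and $(\xi_a-\zeta_k)m_a=(\xi-\zeta_k)m$. Because $s_a>0$, we have $\mu\kappa_k<1/s\leq m$, and so $m_a\leq m/\kappa_k$. Consequently,
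\[
|\xi_a-\zeta_k|\geq\kappa_k|\xi-\zeta_k|\geq\kappa\rho_k.
\]
Now \eqref{e:VW} and \eqref{e:H2} give $W_k(a)\geq2c_k$, a contradiction. This proves the claim.

By Lemma~\ref{l:levels}(ii), $a\in A\subseteq A_k$, so $a=P_Ax$. The same lemma gives
\[
t_a+\Delta(\zeta_k,\xi_a)\leq2\kappa_k\big(s_a+\Delta(\zeta_k,\xi_a)\big).
\]
Since $2\kappa_k\leq1$, we conclude that $t_a\leq2\kappa_ks_a$.
\end{proof}

\begin{proposition}\label{p:two}
Under \eqref{e:H1} and \eqref{e:H2}, we have $\mathsf p_N(f_g)\geq(1-1/M)^n\ve/R$, where
\[
\ve:=2\ln\frac1{8\kappa_n}\quad\text{and}\quad R:=2\ln\frac1{c_n}+64M^2.
\]
The ratio $\ve/R$ does not depend on $g$. It tends to $1/(\gamma n)$ as $\kappa\downarrow0$ with $n,M,\beta,\gamma$ fixed.
\end{proposition}

\begin{proof}
Take $x_0:=[0,1,1]$ and $p:=[\zeta_n,c_n,c_n]\in A\cap B$. By \eqref{e:H1} and \eqref{e:tree}, $\Delta(0,\zeta_n)\leq2\zeta_n^\gamma\leq32M^2$. Hence \eqref{e:Dg} gives $D(p,x_0)\leq R$, and $(A,B)$ is an instance of (P).

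We apply Lemma~\ref{l:hide} with $Z(\omega^k):=\menge{[\xi,s,t]}{|\xi-\zeta_k|<\rho_k}$. Condition (i) is clear, and (ii) follows from Lemma~\ref{l:key}. For (iii), note that $\phi(\tau)\geq\ln\tau+1-\ln4$ and $\phi(\tau')\geq-\ln\tau'-1$, so that
\[
\phi(\tau)+\phi(\tau')\geq\ln\frac{\tau}{4\tau'}.
\]
Let $x=[\xi,s,t]\notin Z(\omega)$. By \eqref{e:Dg} and Lemma~\ref{l:key} with $k=n$,
\[
r_{A,B}(x)\geq\phi(s_a/s)+\phi(s_b/s)+\phi(t_b/t)+\phi(t_a/t)\geq\ln\frac{s_at_b}{16\,s_bt_a}\geq\ve.
\]
Finally, as $\kappa\downarrow0$, we have $\ve=2\ln(1/\kappa)+O(1)$ and $R=2\gamma n\ln(1/\kappa)+O(1)$.
\end{proof}

\subsection{Optimality of alternating projections}

\begin{theorem}[optimality up to one projection]\label{t:P}
The following hold:
\begin{enumerate}
\item In every dimension $d\geq3$ there is a kernel $f$ such that
\[
(\forall N\geq1)\quad\frac1{N+1}\leq\mathsf p_N(f)\leq\frac1N.
\]
\item For $f=-\ln\det$ on matrices of order $m\geq4$,
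\[
(\forall N\geq1)\quad\frac1{2N+2}\leq\mathsf p_N(f)\leq\frac1N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Proposition~\ref{p:upper}.

Suppose that $L$ is an affine subspace that meets $U$, and that $f|_L$ is a kernel. For $z\in L$, \eqref{e:pyth} gives $D(z,x)=D(z,P_Lx)+D(P_Lx,x)$. When $A,B\subseteq L$, replacing $x$ by $P_Lx$ thus changes no answer and does not increase the residual. Hence
\begin{equation}\label{e:slice}
\mathsf p_N(f)\geq\mathsf p_N(f|_L).
\end{equation}

(i): We may assume that $d=3$, since we can add $\frac12\|y\|^2$ in the remaining variables and use \eqref{e:slice}. Let $\gamma=1$, and enumerate all pairs $(n,M)$ of integers $\geq2$ by $i=1,2,\dots$. For the $i$th pair, set $\beta:=2^{-i-2}M^{-n-1}$, and choose $\kappa$ so small that $\ve/R\geq(1-1/M)/n$ in Proposition~\ref{p:two}. With these parameters, define
\[
g_i(\xi):=4\beta\sum_{k=1}^n\sum_{\omega^k}\sqrt{\big(\xi-\zeta(\omega^k)\big)^2+(\kappa\rho_k)^2}.
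\]
There are at most $M^{n+1}$ summands, so $|g_i'|\leq2^{-i}$. Therefore $g:=\sum_i(g_i-g_i(0))$ is differentiable, strictly convex and $1$-Lipschitz. In particular, $\Delta(\zeta,\xi)-\Delta(\zeta',\xi)\leq2|\zeta-\zeta'|$, which implies \eqref{e:H1}.

To verify \eqref{e:H2} for the $i$th pair, put $\eta:=\kappa\rho_k$ and let $|\xi-\zeta_k|\geq\eta$. Every summand of $g$ makes a nonnegative contribution to $\Delta$. Keeping only the one that belongs to $\omega^k$, we get
\[
\Delta(\zeta_k,\xi)\geq4\beta\Big(\eta-\frac{\eta^2}{\sqrt{(\xi-\zeta_k)^2+\eta^2}}\Big)\geq\beta\eta=2c_k.
\]
Proposition~\ref{p:two} now yields $\mathsf p_N(f_g)\geq(1-1/M)^{n+1}/n$ for all $N$ and $M$. Let $M\to\infty$.

(ii): For $g(\xi)=\xi^2$ we have $\Delta(\zeta,\xi)=(\zeta-\xi)^2$. Thus \eqref{e:H1} and \eqref{e:H2} hold with $\gamma=2$, $\beta=1$ and every admissible $\kappa$. Letting $\kappa\downarrow0$ and then $M\to\infty$ in Proposition~\ref{p:two}, we get $\mathsf p_N(f_g)\geq1/(2n)$. Here
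\[
f_g(u,v,w)=-\ln(v-u^2/4)-\ln(w-u^2/4).
\]
This is the restriction of $-\ln\det$ to the block diagonal matrices with blocks $\left(\begin{smallmatrix}1&u/2\\u/2&v\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&u/2\\u/2&w\end{smallmatrix}\right)$ and $I_{m-4}$. Apply \eqref{e:slice}.
\end{proof}

\begin{remark}
The hard sets are polyhedra. Since Lemma~\ref{l:key} covers both of them, the lower bounds remain true if each call returns both projections.
\end{remark}

\section{Finding approximate solutions by covering}\label{s:cover}

\subsection{A centerpoint method}

We now give a condition under which finite dimension does help. Fix $x_0\in U$ and $0<\ve\leq R$, and set $E:=\menge{z\in X}{D(z,x_0)\leq R}$.

\begin{definition}[covering number]
For $\eta>0$, let $\cN(\eta)$ be the least cardinality of a set $Y\subseteq U$ such that every $z\in E$ satisfies $D(z,y)\leq\eta$ for some $y\in Y$.
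\end{definition}

Suppose that $\cN:=\cN(\ve/2)$ is finite, and let $y_1,\dots,y_{\cN}$ be corresponding points. Set
\[
y_0:=x_0,\qquad h_j:=\ell_{y_j}-\ell_{x_0},\qquad q:=\lceil4(d+2)R/\ve\rceil.
\]
Let $\cG$ be the finite family of all sets
\begin{equation}\label{e:G}
\Big\{\sum_{l=1}^{d+2}\frac{a_l}q\,h_{j_l}-h_i\geq\frac\ve4\Big\},
\end{equation}
where $i,j_l\in\{0,\dots,\cN\}$ and the $a_l$ are nonnegative integers with sum at most $q$. Let $F_0$ consist of the points of least norm in the nonempty intersections of at most $d$ members of $\cG$, the empty intersection being $X$. Then
\begin{equation}\label{e:count}
|F_0|\leq(|\cG|+1)^d\leq\big((\cN+1)(q+1)\big)^{d(d+3)}.
\end{equation}

In problem (Q), the \emph{cut} at $x$ is $H:=H(x,Tx)$. In problem (P), it is the supporting halfspace of the farther of the two sets, or $X$ if $x\in A\cap B$. In both cases a cut costs at most two calls and contains $p$. The residual at $x$ equals $D_H(x)$ in (Q) and is at most $2D_H(x)$ in (P).

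\begin{algorithm}\label{a:cover}
Set $k:=0$.

Step 1. Let $z$ be a centerpoint of $F_k$, as in Fact~\ref{f:center}. Choose an index $i$ that maximizes $h_i(z)$.

Step 2. Obtain the cut $H$ at $y_i$. If $D_H(y_i)\leq\ve$, output $y_i$ and stop.

Step 3. Choose $G\in\cG$ with $H\cap E\subseteq G$ and $z\notin G$. Set $F_{k+1}:=F_k\cap G$, increase $k$ by one, and return to Step 1.
\end{algorithm}

\begin{lemma}[rounding a cut]\label{l:round}
The set $G$ required in Step 3 exists.
\end{lemma}

\begin{proof}
Let $w\in H\cap E$. Then $D(w,y_i)>\ve$, while $D(w,y_j)\leq\ve/2$ for some $j$. Hence
\[
\max_j(h_j-h_i)\geq\ve/2\quad\text{on }H\cap E.
\]
This set is compact and convex, and it contains $p$. By the minimax theorem, some $h\in\conv\{h_0,\dots,h_{\cN}\}$ satisfies $h-h_i\geq\ve/2$ on $H\cap E$. The affine functions on $X$ form a space of dimension $d+1$. By Carath\'eodory's theorem, $h$ is therefore a convex combination $\sum_{l=1}^{d+2}\mu_lh_{j_l}$.

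Let $G$ be the set \eqref{e:G} with $a_l:=\lfloor q\mu_l\rfloor$. On $E$ we have $h_j\leq f-\ell_{x_0}\leq R$. So rounding lowers $h$ on $E$ by at most $(d+2)R/q\leq\ve/4$, and $H\cap E\subseteq G$. Finally, $h_i(z)=\max_jh_j(z)\geq h_0(z)=0$. Hence $\sum_l(a_l/q)h_{j_l}(z)\leq h_i(z)$, and $z\notin G$.
\end{proof}

\begin{theorem}[covering bound]\label{t:cover}
Suppose that $\cN(\ve/2)$ is finite. On every instance of (Q) or (P), Algorithm~\ref{a:cover} stops after at most
\[
1+d(d+1)(d+3)\ln\Big(\big(\cN(\ve/2)+1\big)\big(\lceil4(d+2)R/\ve\rceil+1\big)\Big)
\]
cuts. Its output has residual at most $\ve$ in (Q), and at most $2\ve$ in (P).
\end{theorem}

\begin{proof}
Let $p^*$ be the point of least norm in the intersection of all members of $\cG$ that contain $p$. By the optimality conditions and Carath\'eodory's theorem for cones, at most $d$ of these members already determine $p^*$. Thus $p^*\in F_0$. Every $G$ chosen in Step 3 contains $p$, hence $p^*$, and so no $F_k$ is empty.

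On the other hand, $G$ is a closed halfspace that misses $z$. It is therefore disjoint from a closed halfspace that contains $z$, and Fact~\ref{f:center} gives $|F_{k+1}|\leq(1-1/(d+1))|F_k|$. Step 3 is thus executed at most $(d+1)\ln|F_0|$ times. Now use \eqref{e:count}.
\end{proof}

\subsection{Separable and self-concordant kernels}

\begin{corollary}[separable kernels]\label{c:sep}
There is an absolute constant $c$ with the following property. Let $X=\RR^d$ and $f(z)=\sum_{i=1}^df_i(z_i)$, where each $f_i$ is a kernel on $\RR$. For every $x_0\in U$ and $0<\ve\leq R$, deterministic methods solve (Q) and (P) to residual $\ve$ with at most $c\,d^4\ln(2dR/\ve)$ calls.
\end{corollary}

\begin{proof}
After subtracting $\ell_{x_0}$, we may assume that each $f_i$ attains its minimum value $0$ at the $i$th coordinate of $x_0$. Let $\eta>0$. Let $Y_i$ be the set of interior points of $\dom f_i$ at which $f_i$ is an integer multiple of $\eta/d$ not exceeding $R$. Then $|Y_i|\leq2dR/\eta+1$.

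Let $z\in E$. Among the points of $Y_i$ on the closed segment from the minimizer of $f_i$ to $z_i$, take the point $\tau_i$ closest to $z_i$. Then $f_i'(\tau_i)(z_i-\tau_i)\geq0$. Since $f_i$ is continuous on this segment, we also have $f_i(z_i)-f_i(\tau_i)\leq\eta/d$. Summing over $i$ gives $D(z,(\tau_1,\dots,\tau_d))\leq\eta$. Hence $\cN(\eta)\leq(2dR/\eta+1)^d$. Apply Theorem~\ref{t:cover} with $\ve/2$ in place of $\ve$.
\end{proof}

Every kernel on $\RR$ is separable, so the assumption $d\geq2$ in Theorem~\ref{t:Q} is needed. The next result is a converse to Theorem~\ref{t:cover} for self-concordant kernels.

\begin{proposition}\label{p:sc}
Let the kernel $f$ be standard self-concordant, and let $\ve\leq1/(16d)$. Suppose that a deterministic $N$-step method reaches residual $\ve$ on every instance of (Q). Then
\[
N+1\geq\frac{\ln\cN(4d\ve)}{\ln(2d)}.
\]
\end{proposition}

\begin{proof}
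Put $\tau:=2\sqrt\ve$, so that $\tau\sqrt d\leq1/2$. For each $x\in U$, the Hessian $\nabla^2f(x)$ is positive definite by Fact~\ref{f:sc} and strict convexity. Choose a basis $(e_i)$ that is orthonormal for it, and consider the $2d$ halfspaces
\[
\menge{z\in X}{\pm\scal{\nabla^2f(x)e_i}{z-x}\geq\tau}.
\]
By Fact~\ref{f:sc}, each such halfspace $H$ meets $U$ and satisfies $D_H(x)\geq\tau-\ln(1+\tau)\geq\tau^2/3>\ve$. Moreover, $-t-\ln(1-t)\leq t^2$ on $[0,1/2]$. So every point $z$ outside all these halfspaces has $D(z,x)\leq d\tau^2=4d\ve$.

Let $p\in E$. Apply Lemma~\ref{l:map} with $Y:=\menge{x\in U}{D(p,x)>4d\ve}$, letting $H_x$ be the first of the $2d$ halfspaces that contains $p$. On the resulting instance, the output of the method lies outside $Y$. Consider the first of its $N+1$ points (calls and output) that lies outside $Y$. This point is determined by the list of halfspaces used in the earlier answers. As $p$ varies, it thus takes at most $\sum_{k=0}^N(2d)^k\leq(2d)^{N+1}$ values. Hence $\cN(4d\ve)\leq(2d)^{N+1}$.
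\end{proof}

\begin{example}
Corollary~\ref{c:sep} covers the energy and the Boltzmann--Shannon, Fermi--Dirac and Burg entropies, wherever the starting point lies in $U$. The Burg entropy is $-\ln\det$ on diagonal matrices. For diagonal matrices of any fixed order, $\mathsf q_N$ and $\mathsf p_N$ therefore decay exponentially in $N$. For full symmetric matrices, $\mathsf q_N=1/(N+1)$ from order two on, and $\mathsf p_N\geq1/(2N+2)$ from order four on.
\end{example}

\begin{remark}
Two cases are not settled here: the worst case over kernels for problem (P) in the plane, and problem (Q) restricted to Bregman resolvents of monotone operators.
\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{AO} J.M.\ Aguirre and D.M.\ Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476 (2026).

\bibitem{BB97} H.H.\ Bauschke and J.M.\ Borwein, Legendre functions and the method of random Bregman projections, \emph{J. Convex Anal.}~4 (1997), 27--67.

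\bibitem{BCW} H.H.\ Bauschke, J.\ Chen, and X.\ Wang, A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings, \emph{Appl. Anal.}~94 (2015), 75--84.

\bibitem{BT} A.\ Beck and M.\ Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.}~2 (2009), 183--202.

\bibitem{B67} L.M.\ Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, \emph{USSR Comput. Math. Math. Phys.}~7 (1967), 200--217.

\bibitem{CLY} X.\ Chen, Y.\ Li, and M.\ Yannakakis, Computing a fixed point of contraction maps in polynomial queries, \emph{J. ACM}~72 (2025), Article~25.

\bibitem{CB} C.\ Criscitiello and N.\ Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles, in: \emph{Proc. 35th Conference on Learning Theory}, 2022.

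\bibitem{DTAB} R.-A.\ Dragomir, A.B.\ Taylor, A.\ d'Aspremont, and J.\ Bolte, Optimal complexity and certification of Bregman first-order methods, \emph{Math. Program.}~194 (2022), 41--83.

\bibitem{HM} L.\ Hamilton and A.\ Moitra, A no-go theorem for robust acceleration in the hyperbolic plane, in: \emph{Advances in Neural Information Processing Systems}~34, 2021.

\bibitem{HLSW} S.\ Haslebacher, J.\ Lill, P.\ Schnider, and S.\ Weber, Query-efficient fixpoints of $\ell_p$-contractions, in: \emph{Proc. 66th FOCS}, 2025, pp.\ 2037--2053.

\bibitem{HKS} Z.\ Huang, L.\ Khachiyan, and K.\ Sikorski, Approximating fixed points of weakly contracting mappings, \emph{J. Complexity}~15 (1999), 200--213.

\bibitem{Mat} J.\ Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, New York, 2002.

\bibitem{NY} A.S.\ Nemirovsky and D.B.\ Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

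\bibitem{Nes} Yu.\ Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{R70} R.T.\ Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.

\bibitem{TTK} W.\ Takahashi, Y.\ Takeuchi, and R.\ Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.}~341 (2008), 276--286.

\end{thebibliography}

\end{document}
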